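\documentclass[journal,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\nR}{\mathbb{R}}
\newcommand{\tran}{^{\mathrm{T}}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Partial Upgrades to the Hybrid Transmission Grid Architecture: Guaranteed Benefits in Capacity and Nodal Pricing}
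\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid transmission grid architecture of Hotz and Utschick resolves every loop of an AC grid by converting a line to HVDC. In simulations, this raises the effective capacity and flattens the nodal prices, but it takes one conversion per loop. In this work, we determine how much of the benefit is secured by converting only a fraction $\eps$ of the lines, chosen once for all future markets. In the lossless DC power flow model, a single number, the share of an upgrade, gives the guaranteed fraction of the capacity of the hybrid architecture, the guaranteed fraction of its gains from trade, and the best bound on price separation in terms of congestion rent. Without conversions, the share can tend to zero with the size of the grid. We prove that every grid of identical lines, whatever its size and topology, has an upgrade whose share is at least a constant times $\eps$, and that this is optimal up to the constant. With a suitable weighting of the lines, unequal parameters cost only a factor logarithmic in their spread. For planar grids of bounded degree, the optimal guarantee is $\sqrt{\eps}$ up to a factor $\log(1/\eps)$. It is obtained with a greedy strategy that secures the share $1/(1+2\eps^{-1/2}\ln N)$ in every grid with $N$ buses. The capacity guarantees extend, with an explicit correction, to the sinusoidal power flow equations.
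\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a meshed AC grid, Kirchhoff's voltage law decides how a transfer divides among parallel routes. One congested line can thus block a trade for which the other lines have ample room, and the \emph{locational marginal prices} (LMPs) separate even across lines that are far from their limits~\cite{Kirschen}. The \emph{hybrid architecture}~\cite{Hotz2016} removes this effect by converting all lines outside a spanning tree to HVDC. For the Polish grid, Hotz and Utschick~\cite{Hotz2017} report a gain of about $11\,\%$ in effective capacity and a much flatter LMP profile. They attribute the latter to the added flexibility and confirm it in the linearized model. The gains require the conversion of $17.46\,\%$ of all branches. As converters are expensive, this raises a basic planning question: \emph{what is guaranteed if only some of the loops are resolved?}

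The known results mostly concern complete controllability. Phase shifters outside a spanning tree let a meshed grid be operated like a radial one~\cite{Farivar}, and conditions for full control by flow control buses or HVDC lines are given in~\cite{Leibfried,Chatzi}. Smaller installations are assessed by simulation~\cite{Leibfried}, and the lines to be converted are selected heuristically~\cite{Hotz2017,HotzGermany}. At the other extreme, a grid without any conversion is the subject of \emph{electrical routing}~\cite{Kelner}. With $M$ identical lines, it may deliver only a fraction of order $1/\sqrt{M}$ of what its ratings permit~\cite{Christiano}. On a graph of conductance $\phi$, the fraction is at least of order $\phi/\log M$~\cite{Florescu}. Together with an expander decomposition, this shows that converting a fraction $\eps$ of the lines secures a fraction of order $\eps/\log^2 M$. We are not aware of a better general bound. In particular, it was not known whether a small upgrade can guarantee anything that does not fade with the size of the grid.

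This work shows that it can, and finds the optimal dependence on $\eps$. The upgrade is fixed in advance and the guarantee holds for all loads and bids simultaneously.

\subsection{Contributions and Outline}

Section~\ref{sec:model} presents the system model. Section~\ref{sec:share} defines the \emph{share} $\alpha\in(0,1]$ of an upgrade and shows that it governs capacity, welfare, and price separation alike. The share equals one exactly if no AC loop remains. Section~\ref{sec:greedy} proposes a greedy upgrade strategy with $\alpha\geq 1/(1+2\eps^{-1/2}\ln N)$ for arbitrary line parameters. Section~\ref{sec:main} contains the main result, a guarantee proportional to $\eps$ that does not depend on the number of buses. Section~\ref{sec:limits} establishes the converse results. For identical lines, the best share that can be guaranteed is thus of order
\begin{align*}
 &\eps &&\text{for arbitrary grids,}\\
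 &\sqrt{\eps},\ \text{up to a factor }\ln(2/\eps), &&\text{for planar grids of bounded degree.}
\end{align*}
Section~\ref{sec:nonlinear} treats the sinusoidal power flow equations and Section~\ref{sec:conclusion} concludes.

Two tools are taken from recent work. One is the localization of electrical flows, which was discovered by Schild, Rao, and Srivastava~\cite{Schild} and sharpened by Gurel-Gurevich, Nachmias, and Sachdeva~\cite{Gurel}. The other is a volume argument of Reis and Rothvoss~\cite{Reis} for the sparsification of zonotopes. Both are proved below in the form needed.

\subsection{Notation}

Vectors and matrices are set in bold, $\bm{e}_k$ is the $k$th standard basis vector, and $\bm{I}$ is the identity. Absolute values of vectors and matrices, as well as inequalities between vectors, are taken entrywise. The Euclidean and spectral norms are written $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and $\bm{L}^{+}$ is the pseudoinverse of $\bm{L}$. Sums of sets are Minkowski sums and $\vol$ is the Lebesgue measure. The symbols $C,C_0,C_1,\ldots$ denote positive absolute constants.

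\section{System Model}\label{sec:model}

The grid is a connected simple graph with buses $\sV=\{1,\ldots,N\}$, $N\geq 2$, and lines $\sE=\{1,\ldots,M\}$. Line $k$ has a \emph{susceptance} $b_k>0$, a \emph{rating} $c_k>0$, and the \emph{rated angle} $\delta_k=c_k/b_k$. If it is oriented from bus $i$ to bus $j$, then $\nabla_k\bm\theta=\theta_i-\theta_j$. The incidence matrix $\bm{B}$ is defined by $[\bm{B}\tran\bm\theta]_k=\nabla_k\bm\theta$.

An \emph{upgrade} is a set $\sF\subseteq\sE$ of lines that are converted to HVDC. As in the case studies of~\cite{Hotz2017}, a conversion leaves the rating unchanged, so that any gain is due to controllability. We use the lossless DC power flow model. A flow $\bm{f}\in\nR^M$ is \emph{feasible} for $\sF$ if $|\bm f|\leq\bm c$ and there exists $\bm\theta\in\nR^N$ with
\begin{equation}\label{eqn:kvl}
 f_k=b_k\nabla_k\bm\theta,\qquad\forall k\in\sE\setminus\sF.
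\end{equation}
The \emph{injection region} $\sP(\sF)$ is the set of all $\bm{B}\bm{f}$ with $\bm f$ feasible for $\sF$. It is compact, convex, and symmetric about the origin, and it grows with $\sF$. The connected components of $(\sV,\sE\setminus\sF)$ are called \emph{AC islands}.

To measure the effort of an upgrade, line $k$ is given the weight $\omega_k=c_k\delta_k$, and $\omega(\sF)=\sum_{k\in\sF}\omega_k$.

\begin{definition}
The \emph{size} of an upgrade $\sF$ is $\omega(\sF)/\omega(\sE)$. The \emph{spread} of the grid is $\kappa=(\max_k\omega_k/\min_k\omega_k)^{1/2}$.
\end{definition}

If the rated angles are equal, the size is the fraction of the installed rating that is converted. For identical lines, it is $|\sF|/M$ and $\kappa=1$.

It is convenient to use the scaled flows $x_k=f_k/\sqrt{b_k}$. Their limits are $u_k=\sqrt{\omega_k}$ and their injection is $\bm A\bm x$, where $\bm A=\bm B\diag(\sqrt{b_1},\ldots,\sqrt{b_M})$. For $\sD\subseteq\sE$, let
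\begin{equation}
 \sZ_\sD=\{\bm x\in\nR^M:\bm A\bm x=\bm 0,\ x_k=0\ \forall k\in\sD\}
\end{equation}
be the space of loop flows that avoid $\sD$. Let $\bm Q_\sD$ be the orthogonal projector onto $\sZ_\sD$ and $\bm T_\sD=\bm I-\bm Q_\sD$. Condition~\eqref{eqn:kvl} states that $\bm x$ is orthogonal to $\sZ_\sF$, hence
\begin{equation}\label{eqn:region}
 \sP(\sF)=\{\bm A\bm x:|\bm x|\leq\bm u,\ \bm Q_\sF\bm x=\bm 0\}.
\end{equation}
The projector $\bm T_\sD$ keeps the flows on $\sD$ and redistributes the others according to Kirchhoff's laws. It is block diagonal, with an identity block for $\sD$ and one block for each AC island of $\sD$ that contains a line.

\begin{lemma}\label{lem:basic}
Let $\sD\subseteq\sF$. Then $\bm A\bm T_\sD=\bm A$ and $\bm Q_\sF\bm T_\sD=\bm 0$. In particular, $|\bm T_\sD\bm x|\leq\gamma\bm u$ with $\gamma>0$ implies $\bm A\bm x\in\gamma\sP(\sF)$.
\end{lemma}
\begin{IEEEproof}
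The identities follow from $\bm A\sZ_\sD=\{\bm 0\}$ and $\sZ_\sF\subseteq\sZ_\sD$. The last claim is~\eqref{eqn:region} applied to $\bm T_\sD\bm x/\gamma$.
\end{IEEEproof}

\begin{remark}
If a converted line joins two different AC islands, returning it to AC operation changes neither $\sZ_\sF$ nor $\sP(\sF)$. All upgrades below may therefore be reduced to ones that leave the AC subgrid connected.
\end{remark}

\section{Capacity, Welfare, and Nodal Prices}\label{sec:share}

If the AC subgrid is a tree, then $\sZ_\sF=\{\bm 0\}$. Hence, every realization of the hybrid architecture has the injection region $\sP(\sE)$, which serves as the benchmark.

\begin{definition}
The \emph{share} $\alpha(\sF)$ of an upgrade $\sF$ is the largest $a\in[0,1]$ with $a\sP(\sE)\subseteq\sP(\sF)$.
\end{definition}

Thus, in every direction of loading, the upgraded grid reaches at least the fraction $\alpha(\sF)$ of the loadability of the hybrid architecture.

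A \emph{market} assigns to every bus $n$ a concave, upper semicontinuous function $U_n:\nR\to\nR\cup\{-\infty\}$ with $U_n(0)=0$. It is the local benefit minus the local cost at the net injection $p_n$, relative to operation without trade. The \emph{gains from trade} are
\begin{equation}\label{eqn:opf}
 W(\sF)=\max_{\bm p\in\sP(\sF)}\ \sum_{n\in\sV}U_n(p_n).
\end{equation}
A vector $\bm\lambda\in\nR^N$ comprises LMPs if, for an optimizer $\bm p^\star$ of~\eqref{eqn:opf}, every $p_n^\star$ maximizes $U_n(p_n)+\lambda_np_n$ and $\bm p^\star$ maximizes $-\bm\lambda\tran\bm p$ over $\sP(\sF)$. By symmetry, the \emph{congestion rent} $-\bm\lambda\tran\bm p^\star$ then equals the support function
\begin{equation}
 R_\sF(\bm\lambda)=\max_{\bm p\in\sP(\sF)}\bm\lambda\tran\bm p.
\end{equation}
The roughness of an LMP profile is measured by the \emph{price separation}
\begin{equation}
 S(\bm\lambda)=\sum_{k\in\sE}c_k\,|\nabla_k\bm\lambda|=R_\sE(\bm\lambda).
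\end{equation}
It equals the congestion rent if prices differ only across lines that are fully loaded toward the higher price, and exceeds it otherwise.

\begin{theorem}\label{thm:share}
For every upgrade $\sF$ and $a\in[0,1]$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $a\leq\alpha(\sF)$.
\item[(b)] In every market, $W(\sF)\geq aW(\sE)$.
\item[(c)] In every market, all LMPs of the upgraded grid satisfy $aS(\bm\lambda)\leq R_\sF(\bm\lambda)$.
\end{itemize}
Moreover, $\alpha(\sF)=1$ if and only if $\sE\setminus\sF$ contains no cycle.
\end{theorem}
\begin{IEEEproof}
Comparing support functions shows that (a) is equivalent to
\begin{equation}\label{eqn:dual}
 aS(\bm\lambda)\leq R_\sF(\bm\lambda),\qquad\forall\bm\lambda\in\nR^N.
\end{equation}
Thus, (a) implies (c). It also implies (b), because $U_n(ap_n)\geq aU_n(p_n)$ by concavity. Conversely, the market $U_n(p_n)=-\lambda_np_n$ has the LMPs $\bm\lambda$ and satisfies $W(\sF)=R_\sF(\bm\lambda)$ and $W(\sE)=S(\bm\lambda)$. Hence, (b) and (c) each imply~\eqref{eqn:dual}.

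If there is no AC cycle, then $\sZ_\sF=\{\bm 0\}$ and $\alpha(\sF)=1$. Otherwise, number the buses of an AC cycle by $1,\ldots,\ell$, where $\ell\geq 3$, such that the line between $1$ and $\ell$ has the smallest rated angle on the cycle. Choose $\lambda_1>\cdots>\lambda_\ell$. The equality $R_\sF(\bm\lambda)=S(\bm\lambda)$ would require a feasible flow in which all lines of the cycle are fully loaded from the lower to the higher index. By~\eqref{eqn:kvl}, the smallest rated angle would then equal the sum of the other $\ell-1$, which is impossible.
\end{IEEEproof}

The hybrid architecture is therefore necessary if nothing at all is to be lost. The remainder of this paper studies what is possible with less.

\section{A Greedy Upgrade Strategy}\label{sec:greedy}

Suppose that the lines in $\sD$ are converted. The \emph{stress} of line $k$ is
\begin{equation}
 s_k(\sD)=\frac{1}{u_k}\sum_{l\in\sE}\big|[\bm T_\sD]_{k,l}\big|\,u_l.
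\end{equation}
It is the largest relative loading of line $k$ that can result when a flow within the ratings is redistributed by $\bm T_\sD$. For $k\in\sD$, it equals one. Individual lines may have a very large stress, but the weighted average is small.

\begin{lemma}[cf.~\cite{Schild,Gurel}]\label{lem:local}
If all AC islands of $\sD$ have at most $r\geq 2$ buses, then $\big\||\bm T_\sD|\big\|\leq 2\ln r$. Consequently,
\begin{equation}\label{eqn:local}
 \sum_{k\in\sE}\omega_k\,s_k(\sD)^2\leq(2\ln r)^2\,\omega(\sE).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:local}.
\end{IEEEproof}

It is not enough to convert the lines of high stress, since this shifts stress to other lines and may start a cascade. The following strategy controls the cascade by averaging over the intermediate grids. Averages of electrical flows are used for other purposes in~\cite{Christiano,Goranci}. What matters here is that an unconverted line keeps its physical susceptance in every term of the average.

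\begin{definition}\label{def:greedy}
The \emph{greedy strategy} with threshold $\tau>0$ and initial upgrade $\sF_0$ runs over an auxiliary time $t\in[0,1]$ and starts from $\sD(0)=\sF_0$. Every line has the counter
\begin{equation}
 z_k(t)=\int_0^t s_k(\sD(t'))\,dt'.
\end{equation}
As soon as the counter of an unconverted line reaches $\tau$, that line is added to $\sD(t)$. The result is $\sF=\sD(1)$.
\end{definition}

The counters are piecewise linear, so the strategy needs at most $M+1$ evaluations of the projector $\bm T_\sD$.

\begin{theorem}\label{thm:greedy}
Let $\eps\in(0,1]$ and let all AC islands of $\sF_0$ have at most $r\geq2$ buses. The greedy strategy with $\tau=2\eps^{-1/2}\ln r$ yields $\omega(\sF\setminus\sF_0)\leq\eps\,\omega(\sE)$ and $\alpha(\sF)\geq 1/(1+\tau)$. In particular, every grid has an upgrade of size at most $\eps$ with
\begin{equation}
 \alpha(\sF)\geq\frac{1}{1+2\eps^{-1/2}\ln N}.
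\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\bar{\bm T}=\int_0^1\bm T_{\sD(t)}\,dt$. As $\sD(t)\subseteq\sF$, Lemma~\ref{lem:basic} gives $\bm A\bar{\bm T}=\bm A$ and $\bm Q_\sF\bar{\bm T}=\bm 0$. A counter is at most $\tau$ while its line is unconverted and grows at unit rate afterwards, so $z_k(1)\leq1+\tau$. For $|\bm x|\leq\bm u$, this implies
\begin{equation}
 \big|[\bar{\bm T}\bm x]_k\big|\leq z_k(1)\,u_k\leq(1+\tau)\,u_k.
\end{equation}
By~\eqref{eqn:region}, $\bm A\bm x=\bm A\bar{\bm T}\bm x\in(1+\tau)\sP(\sF)$, which bounds the share. Every line in $\sF\setminus\sF_0$ has $z_k(1)\geq\tau$. With Jensen's inequality and~\eqref{eqn:local},
\begin{align}
 \tau^2\omega(\sF\setminus\sF_0)
 &\leq\int_0^1\sum_{k\in\sE}\omega_k\,s_k(\sD(t))^2\,dt\notag\\
 &\leq(2\ln r)^2\,\omega(\sE).
\end{align}
The last claim is the case $\sF_0=\emptyset$, $r=N$.
\end{IEEEproof}

For planar grids, the dependence on $N$ disappears if the grid is first divided into small islands.

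\begin{corollary}\label{cor:planar}
For every $\eps\in(0,1]$, a planar grid with at most $d$ lines per bus has an efficiently computable upgrade of size at most $\eps$ with
\begin{equation}
 \alpha(\sF)\geq\frac{\sqrt\eps}{C\ln(2d\kappa/\eps)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
By~\cite[Th.~2]{Lipton}, for every $r$ one can efficiently find at most $C_0N/\sqrt r$ buses whose removal leaves components with at most $r$ buses, where we may take $C_0\geq1$. Let $\sF_0$ consist of all lines at these buses. As $N\leq2M$, its size is at most $2C_0d\kappa^2/\sqrt r$. Choose $r=\lceil(4C_0d\kappa^2/\eps)^2\rceil$ and apply Theorem~\ref{thm:greedy} with $\eps/2$.
\end{IEEEproof}

\section{A Guarantee Independent of System Size}\label{sec:main}

A general grid cannot be divided into small islands by few conversions. In an expander, for instance, a giant meshed AC island survives every small upgrade. Moreover, the converted lines need not form a connected network of their own, so that transfers must still pass through the AC loops. Nevertheless, the factor $\ln N$ can be removed.

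\begin{theorem}\label{thm:main}
For every grid and every $\eps\in(0,1]$, there is an upgrade $\sF$ of size at most $\eps$ with
\begin{equation}
 \alpha(\sF)\geq\frac{\eps}{C\,(1+\log_2\kappa)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:main}.
\end{IEEEproof}

By Theorem~\ref{thm:share}, this single upgrade secures the stated fraction of the gains from trade in every market, and it limits the price separation to $C(1+\log_2\kappa)/\eps$ times the congestion rent.

The proof starts from an arbitrary flow within the ratings and repeatedly moves it onto about half as many lines, at twice the loading. Each move leaves a residual that the AC subgrid has to carry. After about $\log_2(1/\eps)$ moves, the flow occupies a set that is small enough to be converted. The essential step is to select the half, once for all flows, such that the residual causes only a bounded loading on \emph{every} line. Let
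\begin{equation}
 \varphi(\sigma)=\sigma\sqrt{1+\ln(1/\sigma)},\qquad\sigma\in(0,1],
\end{equation}
and $\varphi(0)=0$. This function increases on $[0,1]$ and $\varphi(1)=1$.

\begin{lemma}\label{lem:halving}
Let $\bm G\in\nR^{M\times d}$ satisfy $\|\bm G\|\leq1$, let $\sigma_k$ be the Euclidean norm of its $k$th row, and let $\eta\in(0,1/2]$. There is a set $\sI\subseteq\{1,\ldots,d\}$ with $|\sI|\leq(1/2+\eta)d$ and the following property. For every $\bm y\in[-1,1]^d$, there is a vector $\bm g\in[-2,2]^d$ that vanishes outside $\sI$ and satisfies
\begin{equation}
 \big|[\bm G(\bm y-\bm g)]_k\big|\leq2\eta^{-3}\varphi(\sigma_k),\qquad k=1,\ldots,M.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:halving}.
\end{IEEEproof}

The bound depends on neither $M$ nor $d$, and it suffices for identical lines. With unequal weights, the residual on heavy lines may overload light ones. Such lines are converted beforehand.

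\begin{lemma}\label{lem:screen}
For every $\bm v\in\nR^M$ and $\beta>0$, there is a set $\sD\subseteq\sE$ with $\omega(\sD)\leq\|\bm v\|^2/\beta^2$ and
\begin{equation}\label{eqn:screen}
 \sum_{l\in\sE}[\bm Q_\sD]_{k,l}^2\,v_l^2\leq\beta^2\omega_k,\qquad\forall k\in\sE.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Start from $\sD=\emptyset$ and add lines that violate~\eqref{eqn:screen}, one at a time. For such a line $k$, the vector $\bm q=\bm Q_\sD\bm e_k$ satisfies $0<\|\bm q\|\leq1$, and $\sZ_{\sD\cup\{k\}}$ is its orthogonal complement in $\sZ_\sD$. Thus, $\bm Q_{\sD\cup\{k\}}=\bm Q_\sD-\bm q\bm q\tran/\|\bm q\|^2$, and the quantity $\sum_l[\bm Q_\sD]_{l,l}v_l^2$ decreases by at least $\sum_lq_l^2v_l^2>\beta^2\omega_k$. This quantity always lies in $[0,\|\bm v\|^2]$.
\end{IEEEproof}

\section{Limits of Partial Upgrades}\label{sec:limits}

By~\eqref{eqn:dual}, an upper bound on the share is certified by a price profile with a large separation and a small congestion rent. Such a profile must be found for every small upgrade. For planar grids, a variant of the example in~\cite{Christiano} suffices.

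\begin{theorem}\label{thm:planarlimit}
For every $\eps\in(0,1]$, there are arbitrarily large planar grids with identical lines and at most three lines per bus in which every upgrade of size at most $\eps$ has $\alpha(\sF)\leq14\sqrt\eps$.
\end{theorem}
\begin{IEEEproof}
The claim is trivial unless $\eps<1/12$. Let $q\geq2$ be the largest power of two with $3q^2\eps<1$, so that $q\geq(12\eps)^{-1/2}$, and let all $b_k=c_k=1$. A \emph{block} consists of two complete binary trees with $q$ leaves each, $q$ paths of $q$ lines that join corresponding leaves, and a direct line between the two roots. Join any number of blocks in a chain, by single lines between distinct inner buses of paths. The grid is planar with maximum degree three and has at most $q^2+4q\leq3q^2$ lines per block. Hence, some block contains no converted line.

Let $\bm\lambda$ be the potential of a unit current between the roots $i$ and $j$. It is constant on each part of the chain outside this block. For every feasible flow,
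\begin{equation}
 \bm\lambda\tran\bm B\bm f=\sum_{k\text{ in the block}}\nabla_k\bm\lambda\,\nabla_k\bm\theta=\theta_i-\theta_j\leq1,
\end{equation}
as the direct line is an AC line. Thus, $R_\sF(\bm\lambda)\leq1$. Without the direct line, the resistance between the roots is less than $3$. Therefore, more than a quarter of the current passes through the paths, and $S(\bm\lambda)\geq q/4$. It follows that $\alpha(\sF)\leq4/q\leq14\sqrt\eps$.
\end{IEEEproof}

A single block also shows that $\alpha(\emptyset)$ can be of order $1/\sqrt M$. In general grids, the share can be much smaller than $\sqrt\eps$. In an expander of large girth, one congested line separates the prices at every distance up to order $\ln N$, while the converted lines collect rent on only a fraction of order $\eps$ of this separation.

\begin{theorem}\label{thm:limit}
For all sufficiently large $N$ and all $\eps\in[N^{-1/2},1]$, there is a grid with identical lines and at most $N$ buses in which every upgrade of size at most $\eps$ has
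\begin{equation}
 \alpha(\sF)\leq C\max\Big\{\eps,\sqrt{\eps/\ln N}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:limit}.
\end{IEEEproof}

\begin{corollary}\label{cor:law}
Let $\alpha^\star(\eps)$ be the infimum, over all grids with identical lines, of the largest share that is attained by converting at most a fraction $\eps\in(0,1]$ of the lines. Then
\begin{equation}
 \eps/C\leq\alpha^\star(\eps)\leq C\eps.
\end{equation}
If the infimum is restricted to planar grids of maximum degree $d\geq3$, it lies between $\sqrt\eps/(C\ln(2d/\eps))$ and $14\sqrt\eps$.
\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:main} with Theorem~\ref{thm:limit} for large $N\geq e^{1/\eps}$, and Corollary~\ref{cor:planar} with Theorem~\ref{thm:planarlimit}.
\end{IEEEproof}

For a given number of buses and $N^{-1/2}\leq\eps\leq1/\ln N$, Theorem~\ref{thm:limit} also shows that the guarantee of the greedy strategy is optimal up to a factor of order $\sqrt{\ln N}$.

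\section{Nonlinear Power Flow}\label{sec:nonlinear}

The capacity guarantees do not rely on the linearization. Consider lossless AC lines with regulated voltage magnitudes, which are absorbed into $b_k$, and assume $\bar\delta=\max_k\delta_k\leq\pi/2$. Let $\tilde\sP(\sF)$ be the injection region that results if~\eqref{eqn:kvl} is replaced by
\begin{equation}
 f_k=b_k\sin(\nabla_k\bm\theta),\quad|\nabla_k\bm\theta|\leq\delta_k,\quad\forall k\in\sE\setminus\sF,
\end{equation}
with $\bm\theta\in\nR^N$. Let $\tilde\alpha(\sF)$ be the supremum of all $a\in[0,1]$ with $a\sP(\sE)\subseteq\tilde\sP(\sF)$.

\begin{theorem}\label{thm:nonlinear}
For every upgrade $\sF$ and every $s\in(0,1]$,
\begin{equation}
 s\big(\alpha(\sF)-s^2\bar\delta^2/6\big)\leq\tilde\alpha(\sF)\leq\alpha(\sF)+\bar\delta^2/6.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\sY$ be the compact convex set of flows that are feasible for $\sF$ in the linear model. For $\bm f\in\sY$, let $r_k(\bm f)=f_k-b_k\sin(f_k/b_k)$ for $k\notin\sF$ and $r_k(\bm f)=0$ for $k\in\sF$. The nonlinear feasible flows are exactly the vectors $\bm f-\bm r(\bm f)$ with $\bm f\in\sY$. For $\bm f\in s\sY$, it holds that $|\bm r(\bm f)|\leq(s^3\bar\delta^2/6)\bm c$. Taking $s=1$ gives $\tilde\sP(\sF)\subseteq\sP(\sF)+(\bar\delta^2/6)\sP(\sE)$, and the upper bound follows by comparing support functions.

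Let $a=s(\alpha(\sF)-s^2\bar\delta^2/6)$ be positive and $\bm p\in a\sP(\sE)$. For every $\bm f\in s\sY$,
\begin{equation}
 \bm p+\bm B\bm r(\bm f)\in s\alpha(\sF)\sP(\sE)\subseteq s\sP(\sF).
\end{equation}
Hence, the set of all $\bm f'\in s\sY$ with $\bm B\bm f'=\bm p+\bm B\bm r(\bm f)$ is nonempty and convex, and this set-valued map has a closed graph. By Kakutani's theorem, it has a fixed point $\bm f$, for which $\bm B(\bm f-\bm r(\bm f))=\bm p$.
\end{IEEEproof}

For example, the two shares differ by at most $0.015$ if the rated angles do not exceed $0.3$\,rad. In general, the choice $s=\min\{1,\sqrt{2\alpha(\sF)}/\bar\delta\}$ gives $\tilde\alpha(\sF)\geq2s\alpha(\sF)/3$. Thus, Theorem~\ref{thm:main} and Corollary~\ref{cor:planar} yield guarantees that are independent of $N$ in the nonlinear model as well.

\section{Conclusion}\label{sec:conclusion}

This paper quantified the transition from a conventional grid to the hybrid architecture. The benefits in loadability, welfare, and price equalization were shown to be governed by one number. For identical lines, converting a fraction $\eps$ of them secures a share of order $\eps$ in every grid, and no better order is possible. In planar grids of bounded degree, the order improves to $\sqrt\eps$, up to a logarithm, and is attained by an efficient strategy.

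The guarantees are worst-case statements about active power. Losses, reactive power limits, and the exactness of convex relaxations were not considered. Theorem~\ref{thm:main} is an existence result whose constant is far too large for numerical use, whereas Theorem~\ref{thm:greedy} is constructive and explicit. It remains open whether the upgrade of Theorem~\ref{thm:main} can be found in polynomial time, whether the factor $1+\log_2\kappa$ is needed, and which side of the gap $\sqrt{\ln N}$ is tight.

\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{apx:local}

We follow the entropy argument of~\cite{Gurel}. The identity block of $\bm T_\sD$ has norm $1\leq2\ln r$. Consider the block $\bm\Pi$ of an AC island with weighted Laplacian $\bm L$. Its entries are $\Pi_{k,l}=\sqrt{b_kb_l}\,(\bm B\bm e_k)\tran\bm L^{+}\bm B\bm e_l$, where all vectors and sums are restricted to the island. As $|\bm\Pi|$ is symmetric and nonnegative, it suffices to show $\bm x\tran|\bm\Pi|\bm x\leq2\ln r$ for unit vectors $\bm x$ with positive entries.

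Let $\mu_n$ be half the sum of $x_k^2$ over the lines at bus $n$, so that $\sum_n\mu_n=1$. With $\bm D=\diag(\bm\mu)$, define
\begin{equation}
 \bm H_t=\bm D^{-1/2}\exp\big(-t\bm D^{-1/2}\bm L\bm D^{-1/2}\big)\bm D^{-1/2}.
\end{equation}
This matrix is symmetric and $\bm H_{2t}=\bm H_t\bm D\bm H_t$. For vectors $\bm a,\bm a'$ with zero sum, the spectral decomposition gives $\bm a\tran\bm L^{+}\bm a'=\int_0^\infty\bm a\tran\bm H_t\bm a'\,dt$. With $\bm h^n_t=\bm H_t\bm e_n$, it follows that
\begin{equation}\label{eqn:heat}
 \bm x\tran|\bm\Pi|\bm x\leq2\sum_n\mu_n\int_0^\infty\!\Big(\sum_kx_k\sqrt{b_k}\,|\nabla_k\bm h^n_t|\Big)^2dt.
\end{equation}

Fix $n$ and write $\bm h=\bm h_t^n$. This vector solves $\bm D\dot{\bm h}=-\bm L\bm h$, is positive for $t>0$, satisfies $\sum_i\mu_ih_i=1$, and tends to the all-ones vector. Therefore, $\sum_i\mu_ih_i\ln h_i$ decreases from $\ln(1/\mu_n)$ to $0$ at the rate
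\begin{equation}
 \Phi(t)=\sum_kb_k\,\nabla_k\bm h\;\nabla_k\ln\bm h.
\end{equation}
The logarithmic mean is at most the arithmetic mean, i.e., $(h_i-h_j)^2\leq\frac12(h_i+h_j)(h_i-h_j)(\ln h_i-\ln h_j)$. By the Cauchy--Schwarz inequality, the integrand in~\eqref{eqn:heat} is thus at most
\begin{equation}
 \Phi(t)\sum_{k=(i,j)}x_k^2\,\frac{h_i+h_j}{2}=\Phi(t)\sum_i\mu_ih_i=\Phi(t).
\end{equation}
Hence, $\bm x\tran|\bm\Pi|\bm x\leq2\sum_n\mu_n\ln(1/\mu_n)\leq2\ln r$. Finally, the left-hand side of~\eqref{eqn:local} is $\big\||\bm T_\sD|\bm u\big\|^2$, and $\|\bm u\|^2=\omega(\sE)$.

\section{Proof of Lemma~\ref{lem:halving}}\label{apx:halving}

Let $\rho=\eta^{-2}$ and
\begin{align}
 \sS&=\{\bm y\in\nR^d:|[\bm G\bm y]_k|\leq2\eta^{-3}\varphi(\sigma_k)\ \forall k\},\\
 \sK_0&=\sS\cap[-\rho,\rho]^d.
\end{align}
Both sets are closed, convex, and symmetric.

\subsubsection{Volume of $\sK_0$}
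Let $\bm\xi$ have independent Gaussian entries with mean zero and variance $\rho^2$. As $\|\bm G\|\leq1$, it holds that $\sigma_k\leq1$ and $\sum_k\sigma_k^2\leq d$. If $\sigma_k>0$, the probability $\pi_k$ that $\bm\xi$ violates the $k$th constraint of $\sS$ satisfies
\begin{equation}
 \pi_k\leq\exp\Big(-\frac{2(1+\ln(1/\sigma_k))}{\eta^2}\Big)\leq e^{-2/\eta^2}\sigma_k^2\leq\frac{\eta^2\sigma_k^2}{2}.
\end{equation}
If $\sigma_k=0$, then $\pi_k=0$. \v{S}id\'ak's inequality~\cite{Sidak} states that a centered Gaussian vector lies in an intersection of symmetric slabs with at least the product of the individual probabilities. As $\pi_k\leq1/2$, this yields
\begin{equation}
 \Pr(\bm\xi\in\sS)\geq\prod_k(1-\pi_k)\geq e^{-2\sum_k\pi_k}\geq e^{-\eta^2d}.
\end{equation}

Following Kanter~\cite{Kanter}, replace the entries of $\bm\xi$ one by one with independent uniform variables on $[-\rho,\rho]$. Conditioned on the value $s$ of one entry, the probability of $\sS$ is even and, by Pr\'ekopa's theorem on marginals, log-concave in $s$. It is therefore nonincreasing in $|s|$. Furthermore, $\Pr(|\xi_i|\leq s)\leq\min\{1,s/\rho\}$ for $s\geq0$, so the modulus of the uniform variable is stochastically smaller than $|\xi_i|$. No replacement thus decreases the probability, and
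\begin{equation}\label{eqn:vol0}
 \vol\sK_0\geq(2\rho)^de^{-\eta^2d}.
\end{equation}

\subsubsection{Random Dilation and Erosion}
This step uses the idea of~\cite{Reis}. For a set $\sJ$ of indices, let $\square(\sJ)$ be the set of vectors in $[-1,1]^d$ that vanish outside $\sJ$. Choose $\sI\subseteq\{1,\ldots,d\}$ uniformly at random and define, for $i=1,\ldots,d$,
\begin{equation}
 \sK_i=\begin{cases}
 \sK_{i-1}+\square(\{i\}),&i\in\sI,\\
 \{\bm y:\bm y+\square(\{i\})\subseteq\sK_{i-1}\},&i\notin\sI.
 \end{cases}
\end{equation}
Every $\sK_i$ is compact, convex, and symmetric, and may be empty. A chord of $\sK_{i-1}$ in direction $\bm e_i$ of length $\ell$ becomes a chord of length $\ell+2$ in the first case and $\max\{\ell-2,0\}$ in the second. The mean of these lengths is at least $\ell$. By Fubini's theorem, the expected volume does not decrease, so $\mathbb{E}\vol\sK_d\geq\vol\sK_0$.

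On the other hand, $\sK_d\subseteq[-\rho-1,\rho+1]^d$, and the volume of this cube is $(2\rho)^d(1+\eta^2)^d<(2\rho)^de^{\eta^2d}$. With~\eqref{eqn:vol0},
\begin{equation}
 \Pr(\sK_d\neq\emptyset)>e^{-2\eta^2d}.
\end{equation}
By Hoeffding's inequality, $|\sI|>(1/2+\eta)d$ has probability at most $e^{-2\eta^2d}$. Hence, there is a set $\sI$ with $|\sI|\leq(1/2+\eta)d$ and $\sK_d\neq\emptyset$. By symmetry and convexity, $\bm 0\in\sK_d$.

\subsubsection{Construction of $\bm g$}
With $[i]=\{1,\ldots,i\}$, induction on $i$ shows
\begin{equation}
 \sK_i+\square([i]\setminus\sI)\subseteq\sK_0+\square([i]\cap\sI).
\end{equation}
Indeed, for $i\in\sI$ the same segment is added on both sides, and for $i\notin\sI$ one uses $\sK_i+\square(\{i\})\subseteq\sK_{i-1}$. As $\bm 0\in\sK_d$, it follows that $\square([d]\setminus\sI)\subseteq\sK_0+\square(\sI)$. Adding $\square(\sI)$ gives $[-1,1]^d\subseteq\sS+2\,\square(\sI)$, which is the claim.

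\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

Let $\Lambda=1+\log_2\kappa$. Round every $u_k$ up to an integer power of two $\hat u_k$, so that $u_k\leq\hat u_k<2u_k$. The lines with a common value $\hat u_k$ form a \emph{class}, and there are at most $\Lambda+1\leq2\Lambda$ classes. For $\sI\subseteq\sE$, let $\hat\omega(\sI)=\sum_{k\in\sI}\hat u_k^2$, and let $\sX(\sI)$ be the set of all $\bm x$ with $|\bm x|\leq\hat{\bm u}$ that vanish outside $\sI$.

\subsubsection{One Move}
Let $\sI\subseteq\sE$, $\eta\in(0,1/2]$, and $\beta\geq1$. We construct $\sI'\subseteq\sI$ and $\sD\subseteq\sE$ with
\begin{equation}\label{eqn:movesize}
 \hat\omega(\sI')\leq(1/2+\eta)\,\hat\omega(\sI),\qquad\omega(\sD)\leq\hat\omega(\sI)/\beta^2,
\end{equation}
such that every upgrade $\sF\supseteq\sD$ satisfies
\begin{equation}\label{eqn:move}
 \bm A\sX(\sI)\subseteq2\bm A\sX(\sI')+20\Lambda\beta\eta^{-3}\,\sP(\sF).
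\end{equation}

Obtain $\sD$ from Lemma~\ref{lem:screen}, with $v_l=\hat u_l$ for $l\in\sI$ and $v_l=0$ otherwise. As $\bm T_\sD=\bm I-\bm Q_\sD$, row $k$ of $\bm T_\sD\diag(\bm v)$ has norm at most $v_k+\beta u_k\leq3\beta u_k$. For every class $i$ that meets $\sI$, let $\nu_i$ be its value of $\hat u_k$, and let $\bm G_i$ consist of the columns of $\bm T_\sD$ that belong to the lines of $\sI$ in this class. Then $\|\bm G_i\|\leq1$, and the row norms $\sigma_{i,k}$ of $\bm G_i$ satisfy
\begin{equation}\label{eqn:rows}
 \sum_i\nu_i^2\sigma_{i,k}^2\leq9\beta^2u_k^2.
\end{equation}
Apply Lemma~\ref{lem:halving} to every $\bm G_i$ and let $\sI'$ be the union of the selected sets. As $\hat u_k$ is constant in each class, \eqref{eqn:movesize} holds. Moreover, for every $\bm x\in\sX(\sI)$, there is $\bm g\in2\sX(\sI')$ with
\begin{equation}\label{eqn:residual}
 \big|[\bm T_\sD(\bm x-\bm g)]_k\big|\leq2\eta^{-3}\sum_i\nu_i\,\varphi(\sigma_{i,k}),\qquad\forall k\in\sE.
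\end{equation}

To bound the sum, let $\sigma_0=1/(4\kappa\Lambda)$. Distinguishing $\sigma\geq\sigma_0$ and $\sigma<\sigma_0$ shows, for $\sigma\in[0,1]$,
\begin{equation}
 \varphi(\sigma)\leq(\sigma+\sigma_0)\sqrt{1+\ln(4\kappa\Lambda)}\leq(\sigma+\sigma_0)\sqrt{3\Lambda},
\end{equation}
where $\ln\kappa\leq\Lambda-1$ and $\ln\Lambda\leq\Lambda-1$ are used. As $\nu_i\leq2\kappa u_k$, it holds that $\sum_i\nu_i\sigma_0\leq u_k$. By~\eqref{eqn:rows} and the Cauchy--Schwarz inequality, $\sum_i\nu_i\sigma_{i,k}\leq3\beta\sqrt{2\Lambda}\,u_k$. The sum in~\eqref{eqn:residual} is therefore at most
\begin{equation}
 \sqrt{3\Lambda}\,\big(3\beta\sqrt{2\Lambda}+1\big)u_k\leq10\Lambda\beta u_k.
\end{equation}
Lemma~\ref{lem:basic}, applied to $\bm x-\bm g$, now yields~\eqref{eqn:move}.

\subsubsection{Iteration}
Let $J=\lceil\log_2(64/\eps)\rceil$ and $\sI_J=\sE$. For $j=J,J-1,\ldots,1$, apply the move to $\sI_j$ with
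\begin{equation}
 \eta_j=\frac{1}{2j^2},\qquad\beta_j=j\,2^{j/2},
\end{equation}
and call the resulting sets $\sI_{j-1}$ and $\sD_j$. Define
\begin{equation}
 \sF=\sI_0\cup\sD_1\cup\cdots\cup\sD_J.
\end{equation}
As $\prod_{j\geq1}(1+j^{-2})=\sinh(\pi)/\pi<4$ and $\hat\omega(\sE)\leq4\omega(\sE)$, \eqref{eqn:movesize} gives $\hat\omega(\sI_j)\leq16\cdot2^{j-J}\omega(\sE)$. Hence,
\begin{equation}
 \frac{\omega(\sF)}{\omega(\sE)}\leq16\cdot2^{-J}\Big(1+\sum_{j\geq1}j^{-2}\Big)\leq64\cdot2^{-J}\leq\eps.
\end{equation}

The vectors in $\sX(\sI_0)$ vanish outside $\sF$ and are thus orthogonal to $\sZ_\sF$. By~\eqref{eqn:region}, $\bm A\sX(\sI_0)\subseteq2\sP(\sF)$. Chaining the inclusions~\eqref{eqn:move} and using the convexity of $\sP(\sF)$ gives
\begin{equation}
 \sP(\sE)\subseteq\bm A\sX(\sE)\subseteq2^J\Big(2+160\Lambda\sum_{j\geq1}j^72^{-j/2}\Big)\sP(\sF).
\end{equation}
The series converges and $2^J\leq128/\eps$, which completes the proof.

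\section{Proof of Theorem~\ref{thm:limit}}\label{apx:limit}

We may assume $\eps\leq1/960$, as the claim is otherwise trivial.

\subsubsection{The Grid}
For every large prime $\ell\equiv1\pmod4$, Lubotzky, Phillips, and Sarnak~\cite{LPS} construct a connected $6$-regular graph with $n_0\in\{\ell(\ell^2-1)/2,\ \ell(\ell^2-1)\}$ vertices, girth $g\geq\frac23\log_5n_0$, and second largest adjacency eigenvalue at most $2\sqrt5$. Consequently, at least $\frac34|\sS|$ edges leave every vertex set $\sS$ with $|\sS|\leq n_0/2$, cf.~\cite{Hoory}. For large $N$, the prime number theorem for arithmetic progressions provides such a graph $\sG_0$ with $N^{1/4}\leq n_0\leq N^{1/2}/12$ and $\ln n_0\geq960$. Let
\begin{equation}\label{eqn:q}
 q=\max\big\{2,\lceil(\eps\ln n_0)^{-1/2}\rceil\big\},
\end{equation}
so that $q^2\leq4\max\{1,1/(\eps\ln n_0)\}$. Replace every edge of $\sG_0$ by a \emph{corridor}, which consists of one direct line and $q$ internally disjoint paths of $q$ lines each. All lines have $b_k=c_k=1$. The grid has at most $3q^2n_0\leq12n_0/\eps\leq N$ buses and $M=3n_0(q^2+1)\leq4q^2n_0$ lines. Every upgrade $\sF$ of size at most $\eps$ thus satisfies
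\begin{equation}\label{eqn:budget}
 |\sF|\leq4\eps q^2n_0\leq n_0/60.
\end{equation}

\subsubsection{A Surviving Expander}
We use a standard pruning argument, cf.~\cite{Saranurak}. A path of a corridor is \emph{intact} if it contains no converted line. A corridor is \emph{damaged} if fewer than $q/2$ of its paths are intact. The number $d$ of damaged corridors satisfies $d\leq2|\sF|/q\leq n_0/60$.

Among the vertex sets $\sS$ of $\sG_0$ with $|\sS|\leq n_0/2$ that are left by at most $|\sS|/4$ undamaged corridors, choose a largest one, which may be empty. Then $\frac34|\sS|\leq\frac14|\sS|+d$, i.e., $|\sS|\leq2d$. Let $\sG_1$ be obtained from $\sG_0$ by deleting $\sS$ and all damaged corridors. At most $13d$ corridors are lost.

Let $\sS'$ be a nonempty set of at most half of the vertices of $\sG_1$. If $|\sS|+|\sS'|\leq n_0/2$, then more than $(|\sS|+|\sS'|)/4$ undamaged corridors leave $\sS\cup\sS'$, by maximality. At most $|\sS|/4$ of them leave $\sS$, so more than $|\sS'|/4$ leave $\sS'$ in $\sG_1$. Otherwise, $|\sS'|>n_0/2-2d\geq28d$, and at least $\frac34|\sS'|-13d\geq|\sS'|/4$ corridors leave $\sS'$ in $\sG_1$. Hence, $\sG_1$ has edge expansion at least $1/4$.

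To a corridor $e$ of $\sG_1$, assign its AC susceptance $a_e\in[1/2,2]$. This is the number of intact paths divided by $q$, plus one if the direct line is unconverted. Let $\bm L$ be the Laplacian of $\sG_1$ with these weights. By Cheeger's inequality~\cite{Hoory}, its second smallest eigenvalue is at least $\frac12\cdot(1/4)^2/12=1/384$. The vector $\bm L^{+}\bm e_n$ is the integral over $t\geq0$ of $\exp(-t\bm L)$ applied to $\bm e_n$ minus the uniform distribution. Therefore, for every vertex $n$ of $\sG_1$,
\begin{equation}\label{eqn:green}
 \|\bm L^{+}\bm e_n\|_1\leq\int_0^\infty\!\min\{2,\sqrt{n_0}\,e^{-t/384}\}\,dt\leq C_1\ln n_0.
\end{equation}

\subsubsection{Price Profiles}
Let $\sJ$ be the set of corridors of $\sG_1$ whose direct line is unconverted. Then
\begin{equation}
 3n_0\geq|\sJ|\geq3n_0-13d-|\sF|\geq2n_0.
\end{equation}
For $e=(i,j)\in\sJ$, let $\bm\lambda^e$ equal $\bm L^{+}(\bm e_i-\bm e_j)$ on $\sG_1$ and zero on $\sS$. Extend it linearly along intact paths. On every other path, place the entire price difference on one converted line. Let $\Delta^e_{e'}$ be the difference of $\bm\lambda^e$ across the corridor $e'$.

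\subsubsection{Congestion Rent}
For a feasible flow $\bm f$ with angles $\bm\theta$, consider $(\bm\lambda^e)\tran\bm B\bm f=\sum_kf_k\nabla_k\bm\lambda^e$. The unconverted direct lines and the intact paths of the corridors in $\sG_1$ together contribute $\bm\theta\tran\bm L\bm\lambda^e=\theta_i-\theta_j$, where both vectors are restricted to $\sG_1$. This is at most one, because the direct line of $e$ is an AC line. Every other direct line or path of a corridor $e'$ contributes at most $|\Delta^e_{e'}|$. Hence,
\begin{equation}
 R_\sF(\bm\lambda^e)\leq1+\sum_{e'}w_{e'}|\Delta^e_{e'}|,
\end{equation}
where $w_{e'}$ is the number of converted lines in $e'$ if $e'$ belongs to $\sG_1$, and $w_{e'}=q+1$ otherwise. These weights satisfy $\sum_{e'}w_{e'}\leq|\sF|+13d(q+1)\leq40|\sF|$.

By the symmetry of $\bm L^{+}$, the price $\lambda^e_n$ at a vertex $n$ of $\sG_1$ is the difference of $\bm L^{+}\bm e_n$ across $e$. With~\eqref{eqn:green}, $\sum_{e\in\sJ}|\lambda_n^e|\leq6C_1\ln n_0$, which also holds for $n\in\sS$. Thus, $\sum_{e\in\sJ}|\Delta^e_{e'}|\leq12C_1\ln n_0$ for every corridor $e'$, and
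\begin{equation}\label{eqn:rent}
 \sum_{e\in\sJ}R_\sF(\bm\lambda^e)\leq3n_0+480\,C_1|\sF|\ln n_0.
\end{equation}

\subsubsection{Price Separation}
The currents $a_{e'}\Delta^e_{e'}$ form an acyclic unit flow from $i$ to $j$ in $\sG_1$. The part $1-a_e|\Delta^e_e|$ that avoids $e$ travels along paths of at least $g-1$ corridors. As $a_{e'}\leq2$,
\begin{equation}
 S(\bm\lambda^e)=(q+1)\sum_{e'}|\Delta^e_{e'}|\geq\frac q2(g-1)\big(1-a_e|\Delta^e_e|\big).
\end{equation}
Here, $|\Delta_e^e|$ is the effective resistance across $e$, so that $\sum_{e\in\sJ}a_e|\Delta^e_e|\leq\operatorname{tr}(\bm L\bm L^{+})\leq n_0$. With $|\sJ|\geq2n_0$,
\begin{equation}\label{eqn:sep}
 \sum_{e\in\sJ}S(\bm\lambda^e)\geq\frac q2(g-1)\,n_0\geq\frac{q\,n_0\ln n_0}{C_2}.
\end{equation}

Summing~\eqref{eqn:dual} over the profiles $\bm\lambda^e$ and inserting~\eqref{eqn:budget}, \eqref{eqn:rent}, and~\eqref{eqn:sep} gives
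\begin{equation}
 \alpha(\sF)\leq C_3\Big(\frac{1}{q\ln n_0}+\eps q\Big).
\end{equation}
By~\eqref{eqn:q}, each of the two terms is at most $2\max\{\eps,\sqrt{\eps/\ln n_0}\}$. As $\ln n_0\geq\frac14\ln N$, the theorem follows.

\end{document}
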